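# The Price of the Past: Exact Condition-Number Exponents for Markovian Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovian compressors choose the coordinates to transmit according to the coordinates transmitted earlier. We show that this memory can slow distributed optimization by a power of the condition number $\kappa=L/\mu$. Take any Markovian sparsifier whose memory changes the long-run covariance of the compression error. At every step size between $C\kappa^{-1/2}/L$ and $2/L$, it makes QSGD diverge almost surely on some strongly convex quadratic problem with convex workers. The complexity of the method is therefore $\Theta(\kappa^{3/2})$, against $O(\kappa)$ for independent sparsification. For momentum-accelerated QSGD with the BanLast compressor and similar data, the best complexity over constant tunings is $\Theta(\kappa^{2/3})$, against $O(\kappa^{1/2})$. Both losses occur with two workers and one step of memory. We also show that momentum restores the complexity $O(\kappa)$ without data similarity.

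## 1 Introduction

Distributed learning leads to problems of the form
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where only worker $i$ can access $f_i$. To save communication, a worker may send just $m$ of the $d$ coordinates of its gradient. The standard rule, Rand$m$, draws them independently in every round.

Veprikov et al. (2026) proposed drawing them from a Markov chain. Their compressor BanLast$(K,m)$ excludes the coordinates sent in the last $K$ rounds, and their compressor KAWASAKI makes such coordinates less likely. Both outperform Rand$m$ in their experiments.

Their guarantees, however, contain two unusual exponents. Without data similarity, the bound for Markovian QSGD (MQSGD) grows as $\kappa^{3/2}$. With data similarity, the bound for the accelerated method (AMQSGD) grows as $\kappa^{2/3}$. Given the experiments, one might expect both exponents to be artifacts of the analysis. We examine the opposite possibility:

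- *Can a compressor make a convergent method diverge merely by avoiding repetitions?*
- *Which compressors with memory are affected, and how large is the loss after the best tuning?*
- *Does momentum repair the loss, or suffer from it?*

### 1.1 Our contributions

- **Memory causes divergence.** We identify one matrix $\Gamma$, the summed autocovariance of the masks. If $\Gamma\ne0$, then MQSGD can diverge almost surely at step sizes of order $\kappa^{-1/2}/L$ (Theorem 3). On quadratics, its exponent is $3/2$ if and only if $\Gamma\neq0$ (Corollary 1). Memory can reduce the long-run compression error only if $\Gamma\ne0$.
- **The exponent $2/3$ is exact.** With BanLast, every tuning of AMQSGD that is faster than $\kappa^{2/3}$ without compression diverges in expectation on some quadratic problem with similar data (Theorem 5).
- **Momentum removes the loss caused by heterogeneity.** For convex workers with no similarity assumption, AMQSGD has complexity $O(\kappa)$ (Theorem 4). This improves on the best tuning of MQSGD by a factor $\sqrt\kappa$.

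The table gives the number of iterations per digit of accuracy for a fixed compressor. Here $\tau$ is a mixing time, and both lower bounds apply to BanLast.

| Method and assumption | Rand$m$ | Veprikov et al. (2026) | This paper |
|---|---|---|---|
| MQSGD, convex workers | $O(\kappa)$ | $O(\tau\kappa^{3/2})$ | $\Theta(\kappa^{3/2})$ |
| AMQSGD, data similarity | $O(\kappa^{1/2})$ | $O(\tau^{4/3}\kappa^{2/3})$ | $\Theta(\kappa^{2/3})$ |
| AMQSGD, convex workers | $O(\kappa)$ | none | $O(\kappa)$ |

The exponents in the first two upper bounds are due to Veprikov et al. (2026). The first is in their Appendix F, whose proof uses convexity of the $f_i$. We include short proofs so that the upper and lower bounds hold under identical assumptions.

### 1.2 Related work

**Dependent masks.** Compressed gradient descent with independent randomness goes back to Alistarh et al. (2017). Yang et al. (2026) show that traversing masks without replacement improves the dependence on the target accuracy. Sun and Ye (2021) show that cyclic coordinate descent can be slower than its randomized version, but their gap is a power of the dimension. Our gaps grow with $\kappa$ in a fixed dimension.

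**Markovian stochasticity.** Under Markovian sampling of strongly convex summands, SGD keeps a linear dependence on $\kappa$ in the interpolation regime (Even, 2023). Theorem 3 shows that Markovian sampling of coordinates behaves differently. Beznosikov et al. (2023) reach $\widetilde O(\tau\sqrt\kappa)$ by batching. Their lower bounds, like those of Nagaraj et al. (2020), show the cost of a long mixing time. We keep the chain fixed. Huo et al. (2022) describe a bias proportional to the step size in Markovian linear stochastic approximation. The perturbation of the Hessian that we exploit has the same origin.

**Momentum with multiplicative errors.** Plain Nesterov momentum can fail under stochastic gradients (Liu and Belkin, 2020; Assran and Rabbat, 2020). For independent noise of bounded relative variance, one extra parameter restores the rate $\sqrt\kappa$ (Vaswani et al., 2019). Our lower bound allows that parameter. Complex eigenvalues are a known obstacle to acceleration (Azizian et al., 2020), and Vasin and Gasnikov (2026) create them with adversarial relative gradient errors. Here they arise from symmetric Hessians and masks that are unbiased in every round.

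**Techniques.** We use the Poisson equation and perturbed Lyapunov functions (Benveniste et al., 1990; Kushner and Yin, 2003). We also use the exact mean dynamics of Markov jump linear systems, as Hu and Syed (2019) do for temporal-difference learning.

### 1.3 Technical preliminaries

**Notations.** We write $\odot$ for the entrywise product, $\operatorname{diag}(x)$ for the diagonal matrix with diagonal $x$, and $\operatorname{Diag}(A)$ for the diagonal part of $A$. Throughout, $n\ge2$, $1\le m<d$ and $\alpha=d/m$.

The positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the compressor (including $d$ and $m$), on $n$, and on $\delta$ below. They may change from line to line.

**Assumption 1 (Smoothness and strong convexity).** Each $\nabla f_i$ is $L$-Lipschitz. The function $f$ is $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$.

Assumption 1 is always in force. We combine it with one of the following.

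**Assumption 2 (Convex workers).** Each $f_i$ is convex, and $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\sigma^2$.

**Assumption 3 (Data similarity).** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta^2\|\nabla f(x)\|^2+\sigma^2$.

**Definition 1 (Complexity).** A *tuning* is a choice of constant parameters, which may depend on $L,\mu,\delta,n$ and the compressor. It is *admissible* if the method with uncompressed gradients converges from every start on $\frac\mu2\|x\|^2$ and on $\frac L2\|x\|^2$. If $y^t$ are the points broadcast to the workers, put
$$\mathrm{rate}=\sup_{x^0}\limsup_{t\to\infty}\big(\mathbb E\|y^t-x^*\|^2\big)^{1/(2t)}.$$
The complexity of a method on a class of problems is
$$\mathcal T(\kappa)=\inf_{\text{admissible tunings}}\ \ \sup_{\text{problems with }\sigma=0}\ \frac1{(1-\mathrm{rate})_+}.$$

## 2 Main results

### 2.1 Markovian compressors and their correlations

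**Definition 2 (Markovian sparsifier).** Let $(Z_t)$ be a stationary, irreducible and aperiodic Markov chain on a finite set. Let $\nu_t$ be an $m$-subset of the coordinates that is a fixed function of $Z_t$, with $\mathbb P\{j\in\nu_t\}=m/d$ for all $j$. The sparsifier is
$$Q_t(x)=\alpha\,x\odot\mathbb 1(\nu_t)=x+\xi_t\odot x,\qquad \xi_t:=\alpha\mathbb 1(\nu_t)-\mathbf 1 .$$
The workers use independent copies $Q^i_t$, as in the experiments of Veprikov et al. (2026).

Define
$$\Sigma_s=\mathbb E[\xi_s\xi_0^\top],\qquad \Gamma=\sum_{s\ge1}\Sigma_s .$$
The rows and columns of these matrices sum to zero, because $\langle\xi_t,\mathbf 1\rangle=0$.

We call the sparsifier *symmetric* if the law of $(\nu_t)$ is invariant under permutations of the coordinates. In that case $\Sigma_s=\rho_s(dI-\mathbf 1\mathbf 1^\top)/(d-1)$, where $\rho_s$ is the common diagonal entry. We then set
$$\Gamma_0=\sum_{s\ge1}\rho_s,\qquad \Gamma_1=\sum_{s\ge1}s\rho_s .$$

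BanLast$(K,m)$ draws $\nu_t$ uniformly among the $m$-sets disjoint from $\nu_{t-1},\dots,\nu_{t-K}$. For KAWASAKI with $K=1$, the weights of the coordinates in $\nu_{t-1}$ are divided by a forgetting rate larger than one. We take the version that then draws $m$ coordinates one at a time, without replacement and proportionally to the weights.

**Theorem 1 (Correlations of BanLast and KAWASAKI).**

- *Let $K\ge1$, $d>(K+1)m$ and $N=\alpha-K$. Then BanLast$(K,m)$ is a symmetric Markovian sparsifier, and*
$$\Gamma_0=-\frac{K(2\alpha-K-1)}{2\alpha}<0,\qquad \Gamma_1=-\frac{K(K+1)\big(\alpha^2+(2N-1)\alpha+3N(N-1)\big)}{12\alpha^2}<0 .$$
- *KAWASAKI with $K=1$ is a symmetric Markovian sparsifier with $\Gamma_0,\Gamma_1<0$.*

The proof is in Appendix B. The following example explains the role of $\Gamma$.

**Example 1.** If a fixed vector $x$ is compressed repeatedly, then
$$\frac1T\operatorname{Cov}\Big(\sum_{t<T}Q_t(x)\Big)\longrightarrow\operatorname{diag}(x)\,(\Sigma_0+\Gamma+\Gamma^\top)\operatorname{diag}(x).$$
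Independent masks with the same marginal law give this limit with $\Gamma=0$. So memory can reduce the long-run error only if $\Gamma\neq0$.

For BanLast, the trace of the limit is $N(N-1)\|x\|^2/\alpha$. With $\alpha=10$ and $K=7$ this is $0.6\|x\|^2$, against $9\|x\|^2$ for Rand$m$.

### 2.2 Distributed gradient descent

MQSGD is the iteration
$$x^{t+1}=x^t-\gamma g^t,\qquad g^t=\frac1n\sum_{i=1}^nQ_t^i(\nabla f_i(x^t)).\tag{2}$$
Its admissible step sizes are $0<\gamma<2/L$.

For comparison, consider Rand$m$ under Assumption 2 with $\sigma=0$. Conditionally on $x^t$, the vector $g^t$ is unbiased and has second moment at most $2\alpha L(f(x^t)-f^*)$. Hence $\mathbb E\|x^t-x^*\|^2$ contracts by the factor $1-\gamma\mu$ for every $\gamma\le1/(\alpha L)$.

**Theorem 2 (Convergence of MQSGD).** *Consider Assumption 2. Put $j=2$ if $\Gamma=0$ and all $f_i$ are quadratic, and $j=1$ otherwise. If $0<\gamma L\le c\,\kappa^{-1/(2j)}$, then*
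$$\mathbb E\|x^T-x^*\|^2\le C\Big(1-\frac{\gamma\mu}4\Big)^T\|x^0-x^*\|^2+C\Big(\frac\gamma\mu+\frac{(\gamma L)^{2j}}{\mu^2}\Big)\sigma^2 .$$

Our first main result shows that the restriction $\gamma L\le c\kappa^{-1/2}$ is necessary.

**Theorem 3 (Divergence of MQSGD).** *Let $\Gamma\ne0$ and $C\kappa^{-1/2}\le\gamma L\le2$. There is a quadratic problem satisfying Assumption 2 with $\sigma=0$, and a nonempty open cone of starting points, for which*
$$\liminf_{t\to\infty}\frac1t\log\|x^t-x^*\|\ge c(\gamma L)^3>0\qquad\text{almost surely.}$$

The proofs are in Appendix D.

**Sketch proof of Theorem 3.** Let $A_i$ be the Hessians and $A$ their mean. The current mask is correlated with the displacement caused by earlier masks. To first order in $\gamma$, this replaces $A$ by
$$A-\frac{\gamma}{n^2}\sum_i(\Gamma\odot A_i)A_i .$$
Take $L=1$ and a direction $\phi$ in which $f$ has curvature of order $\varepsilon^2$. Convexity allows the vectors $A_i\phi$ to have size $|\varepsilon|$, provided they cancel in the mean. The matrices $\Gamma\odot A_i$ differ between workers and destroy this cancellation. The curvature along $\phi$ then changes by a term of order $\gamma\varepsilon$, whose sign we can choose. When $|\varepsilon|$ is a small multiple of $\gamma$, the curvature becomes negative.

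**Corollary 1 (Complexity of MQSGD).** *Consider Assumption 2.*

- *If $\Gamma\ne0$, then $\mathcal T(\kappa)=\Theta(\kappa^{3/2})$, both on the whole class and on its quadratic problems.*
- *If $\Gamma=0$, then $\mathcal T(\kappa)=O(\kappa^{5/4})$ on the quadratic problems.*

*Proof.* Theorem 2 gives the upper bounds. If $\Gamma\ne0$, Theorem 3 forces $\gamma L<C\kappa^{-1/2}$. On $f_i=\frac\mu2\|x\|^2$, each step multiplies each coordinate by at least $1-\alpha\gamma\mu\ge1-C\kappa^{-3/2}$. ∎

### 2.3 Accelerated method

AMQSGD starts from $x_f^0=x^0$, evaluates $g^t$ as in (2) at the point $x_g^t$, and performs the updates
$$x_g^t=\theta x_f^t+(1-\theta)x^t,\qquad x_f^{t+1}=x_g^t-p\gamma g^t,$$
$$x^{t+1}=\eta x_f^{t+1}+(p-\eta)x_f^t+(1-p)(1-\beta)x^t+(1-p)\beta x_g^t .$$
In the variables $y^t=x_g^t$ and $v^t=x_g^t-x_f^t$, this becomes
$$v^{t+1}=(1-r)v^t-kg^t,\qquad y^{t+1}=y^t+v^{t+1}-ag^t,\qquad v^0=0,\tag{3}$$
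where
$$a=p\gamma,\qquad k=(1-\theta)(\eta-1)p\gamma,\qquad 1-r=(\eta-p)(1-\theta)+(1-p)(1-\beta)\theta .$$
Conversely, any positive $a,k,r$ are obtained from $\theta=\frac12$, $\beta=0$, $\eta=1+2k/a$, $p=k/a+r$ and $\gamma=a/p$. The family (3) contains MQSGD, the heavy-ball method and Nesterov's method.

**Theorem 4 (Convergence of AMQSGD).** *Let $\vartheta>0$ be a sufficiently small constant. Put $\chi=\kappa^{-1/3}$ under Assumption 3, or $\chi=\kappa^{-1}$ under Assumption 2. Choose*
$$a=\vartheta\chi/L,\qquad k=\vartheta^2\chi/L,\qquad r=\vartheta\sqrt{\chi/\kappa}.$$
*Then*
$$\mathbb E[f(y^T)-f^*]\le C(1-cr)^T\big(f(x^0)-f^*\big)+C\frac kr\sigma^2 .$$
*Here $r=\vartheta\kappa^{-2/3}$ in the first case and $r=\vartheta\kappa^{-1}$ in the second.*

Our second main result shows that no choice of the parameters improves the first case.

**Theorem 5 (Lower bound for AMQSGD).** *Let the sparsifier be symmetric with $\Gamma_0\Gamma_1>0$. Let $d\ge4$, $\delta>0$ and $\kappa\ge C$. For every admissible $(a,k,r)\in\mathbb R^3$, there are a quadratic problem satisfying Assumptions 2 and 3 with $\sigma=0$ and a starting point such that*
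$$\limsup_{t\to\infty}\big(\mathbb E\|y^t-x^*\|\big)^{1/t}\ge1-C\kappa^{-2/3}.$$
*If the uncompressed method has rate less than $1-C\kappa^{-2/3}$ on $\frac\mu2\|x\|^2$, they can be chosen so that the left-hand side exceeds $1$.*

The proofs are in Appendix E.

**Sketch proof of Theorem 5.** Take $L=1$, and suppose that $a$ and $k$ are comparable. We construct a plane on which $f$ has curvature $\lambda$. On this plane, the correlations of the masks turn $\lambda$ into a pair of complex numbers with arguments of order $\pm k$.

The iterates oscillate with frequency $\sqrt{k\lambda}$, so one mode is amplified at a rate of order $k\sqrt{k\lambda}$. The damping is of order $r+k\lambda$. When $\lambda$ is a small multiple of $k$, stability therefore requires $r\gtrsim k^2$.

At curvature $\mu$, the speed of convergence is at most of order $\min\{\sqrt{k\mu},\,k\mu/r\}$. This is at most of order $\min\{\sqrt{k\mu},\,\mu/k\}\le\mu^{2/3}$.

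Theorems 1, 4 and 5 together give the exact complexity.

**Corollary 2 (Complexity of AMQSGD).** *Consider Assumption 3 with $\delta>0$, and let $d\ge4$. For the compressors of Theorem 1, $\mathcal T(\kappa)=\Theta(\kappa^{2/3})$.*

### 2.4 Discussion

- **The gain and the loss have the same source.** The matrix $\Gamma$ reduces the error in Example 1 and causes the divergence in Theorem 3. Our results concern the worst case for large $\kappa$, so they do not contradict the reported experimental gains.
- **Fast mixing does not prevent the loss.** The exponents jump from $(1,\frac12)$ at $K=0$ to $(\frac32,\frac23)$ at $K=1$, and stay there for all larger permitted $K$.
- **Batching.** Theorem 5 concerns the family (3), and is not a lower bound for all algorithms. Under Assumption 3, the compressed gradient satisfies the noise condition of Beznosikov et al. (2023). Their method thus gives $\widetilde O(\sqrt\kappa)$ if the server may broadcast the same point for several rounds. It has the same momentum updates as AMQSGD, so Theorem 5 shows that its batching cannot be replaced by retuning.
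- **Limitations.** We do not optimize the dependence on $d,m,K,n$. The divergence in Theorem 5 is proved in expectation only. We have not computed $\Gamma_0,\Gamma_1$ for KAWASAKI with $K\ge2$. We do not claim that the bounds $O(\kappa^{5/4})$ and $O(\kappa)$ are tight.

## Appendix A. Auxiliary facts

By scaling and translation, we assume $L=1$, $x^*=0$ and $f^*=0$. Thus $\mu=1/\kappa$. We write $b=1-r$.

Except in Appendix B, $Z_t$ denotes the joint state of all workers. This chain is again stationary, irreducible and aperiodic. Let $P$ be its transition operator, let $\Pi$ be the stationary expectation, and put $P_0=P-\Pi$. In the supremum norm,
$$\|P_0^s\|=\|P^s-\Pi\|\le Ce^{-cs}\qquad(s\ge1).\tag{4}$$
Let $\mathcal F_t=\sigma(Z_0,\dots,Z_{t-1})$, so that $y^t$ and $v^t$ are $\mathcal F_t$-measurable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

Put $G_t^2=\frac1n\sum_i\|\nabla f_i(y^t)\|^2$. Then $\|g^t\|\le\alpha G_t$ and $\|\nabla f(y^t)\|\le G_t$. Cocoercivity and the variance decomposition give, respectively,
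$$G_t^2\le4f(y^t)+2\sigma^2\ \ \text{(Assumption 2)},\qquad G_t^2\le(1+\delta^2)\|\nabla f(y^t)\|^2+\sigma^2\ \ \text{(Assumption 3)}.\tag{5}$$
We also use the standard inequalities
$$\|\nabla f(x)\|^2\le2f(x),\qquad \mu\|x\|^2\le2f(x),\qquad f(x+v)\le2f(x)+\|v\|^2 .\tag{6}$$

Both lower bounds use the signs $\varsigma_1=1$, $\varsigma_2=-1$ and $\varsigma_i=0$ for $i>2$.

## Appendix B. Proof of Theorem 1

**BanLast.** Take as the state the last $K+1$ sets, which are disjoint. Think of $\nu_t$ as stored in slot $t\bmod(K+1)$. A step redraws one slot from its own content together with the unused coordinates, of which there is at least one.

With positive probability, $K+1$ steps leave the state unchanged. They can also exchange any single used coordinate with an unused one. Such exchanges connect all states, so the chain is irreducible and aperiodic. By symmetry, its stationary law is uniform. This is also the law of the first $K+1$ sets drawn from an empty history.

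The transmissions of a fixed coordinate form a renewal process. Its gap $Y$ equals $K$ plus a geometric variable on $\{1,2,\dots\}$ with success probability $1/N$. Thus $Y$ has mean $\alpha$, variance $V=N(N-1)$ and third central moment $V(2N-1)$. The binomial moments $m_j=\mathbb E\binom Yj$ are
$$m_2=\frac{\alpha(\alpha-1)+V}2,\qquad m_3=\frac{\alpha(\alpha-1)(\alpha-2)+V(3\alpha+2N-4)}6 .$$

Since $\rho_s=\alpha\,\mathbb P\{j\in\nu_s\mid j\in\nu_0\}-1$, the renewal equation gives
$$\sum_{s\ge0}\rho_sz^s=\frac\alpha{1-\mathbb Ez^Y}-\frac1{1-z}=\frac{m_2}\alpha+\Big(\frac{m_3}\alpha-\frac{m_2^2}{\alpha^2}\Big)(z-1)+O((z-1)^2).$$
Subtracting $\rho_0=\alpha-1$ from the constant term gives $\Gamma_0$. The linear coefficient is $\Gamma_1$, so
$$-12\alpha^2\Gamma_1=\alpha^4-\alpha^2-2(2N-1)V\alpha+3V^2=(\alpha-N)(\alpha-N+1)\big(\alpha^2+(2N-1)\alpha+3V\big).$$

**KAWASAKI.** Take $Z_t=\nu_t$. All transitions have positive probability, and the stationary law is uniform by symmetry.

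The conditional probability that $j\in\nu_t$ equals some $p_1$ if $j\in\nu_{t-1}$, and some $p_0$ otherwise. The sampling rule selects the first $m$ of $d$ independent exponential clocks whose rates are the weights. Hence $0<p_1<p_0<1$. It follows that $\mathbb E[\xi_t\mid\nu_{t-1}]=\varrho\,\xi_{t-1}$, with $\varrho=p_1-p_0\in(-1,0)$. Therefore
$$\Gamma_0=\frac{(\alpha-1)\varrho}{1-\varrho}<0,\qquad\Gamma_1=\frac{(\alpha-1)\varrho}{(1-\varrho)^2}<0 .\qquad∎$$

## Appendix C. Main lemmas

The first lemma is a Poisson decomposition along the path that the method would follow if it received no further gradients. This choice of path keeps the velocity out of the remainder.

**Lemma 1.** *Consider (3) with $a,k,r\in[0,1]$. Let $X_1,\dots,X_n$ be matrix-valued functions of the joint state, with $\Pi X_i=0$ and $\|X_i\|\le C$. Then*
$$e^t:=\frac1n\sum_iX_i(Z_t)\nabla f_i(y^t)=M^t+u^t-u^{t+1}+R^t,$$
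*where $u^t$ is $\mathcal F_t$-measurable, $\mathbb E_tM^t=0$, and*
$$\|u^t\|+\|u^{t+1}\|+\|M^t\|\le C(G_t+\|v^t\|),\qquad\|R^t\|\le C(a+k)G_t .$$

*Proof.* For $s\ge t$, let $y^{s|t}=y^t+(b+\dots+b^{s-t})v^t$, so that $y^{t|t}=y^t$. By (3), for $s\ge t+1$,
$$y^{s|t+1}-y^{s|t}=-\big(a+k(1+b+\dots+b^{s-t-1})\big)g^t.\tag{7}$$
Define
$$u^t=\frac1n\sum_i\sum_{s\ge t}\mathbb E_t[X_i(Z_s)]\nabla f_i(y^{s|t}),\qquad \tilde u^{t+1}=\frac1n\sum_i\sum_{s\ge t+1}\mathbb E_{t+1}[X_i(Z_s)]\nabla f_i(y^{s|t}).$$
Put $M^t=e^t+\tilde u^{t+1}-u^t$ and $R^t=u^{t+1}-\tilde u^{t+1}$. The decomposition holds by construction, and $\mathbb E_tM^t=0$ by the tower property.

By (4), the conditional expectations have norm at most $Ce^{-c(s-t)}$. Together with (7), this bounds $R^t$. The other bounds follow from $\|\nabla f_i(y^{s|t})\|\le\|\nabla f_i(y^t)\|+(s-t)\|v^t\|$. ∎

The second lemma describes the mean dynamics on quadratics $f_i(x)=\frac12x^\top A_ix$. Let $A=\frac1n\sum_iA_i$, and write $g^t=B(Z_t)y^t$ with $B=\frac1n\sum_i(I+\operatorname{diag}\xi^i)A_i$. With $S=a+k$, $q=bk$ and $\hat v=bv$, iteration (3) reads
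$$y^{t+1}=y^t+\hat v^t-SB(Z_t)y^t,\qquad\hat v^{t+1}=b\hat v^t-qB(Z_t)y^t,\qquad \hat v^0=0 .\tag{8}$$
Put $\bar k=q+rS$ and $h_s=S+q\sum_{j=0}^{s-2}b^j$. Using (4), fix $w_0\in(0,\frac12)$ such that
$$\sum_s s^2\Big(\frac{1+w_0}{1-w_0}\Big)^s\|P_0^s\|<\infty .$$

**Lemma 2 (Effective Hessian).** *Let the sparsifier be symmetric. Suppose that $|b|\le1+w_0$, $H:=|S|+|q|\le C$, and $\|A_i\|\le2\ell$ with $\ell$ sufficiently small. There is a matrix function $\mathcal A(w)$, analytic in $|w|<w_0$, with the following properties.*

1. *With $\hat\rho(w)=\sum_{s\ge1}h_s\rho_s(1+w)^{-s}$,*
$$\mathcal A(w)=A-\frac{\hat\rho(w)}{n^2(d-1)}\sum_iA_i\big(d\operatorname{Diag}(A_i)-A_i\big)+\sum_iA_i\,O(\ell^2H^2).\tag{9}$$
*If all $A_i$ are diagonal, then so is $\mathcal A(w)$.*

2. *If $w\ne-r$ and the matrix*
$$w(w+r)I+(Sw+\bar k)\mathcal A(w)\tag{10}$$
*is singular, then $\limsup_t(\mathbb E\|y^t\|)^{1/t}\ge|1+w|$ for some $y^0\in\mathbb R^d$.*

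*Proof.* Let $\zeta=1+w$. On $\mathbb C^d$-valued functions of the state, define
$$\mathcal R=\big[SP_0+qP_0^2(\zeta-bP_0)^{-1}\big](\zeta-P_0)^{-1}=\sum_{s\ge1}h_s\zeta^{-s}P_0^s .$$
Then $\|\mathcal R\|\le CH$. Let $B^\top$ act by pointwise multiplication. Define $\mathcal A(w)$ as the restriction of $\Pi B^\top(I+\mathcal RB^\top)^{-1}$ to constant functions.

The Neumann series converges uniformly, and gives
$$\mathcal A=A-\Pi B^\top\mathcal RB^\top+\Pi B^\top O(\ell^2H^2).$$
Since $B^\top=\frac1n\sum_iA_i(I+\operatorname{diag}\xi^i)$, the last term has the form stated in (9). By independence of the workers,
$$\Pi B^\top P_0^sB^\top=\frac1{n^2}\sum_iA_i\,\mathbb E\big[\operatorname{diag}(\xi_0^i)A_i\operatorname{diag}(\xi_s^i)\big]=\frac{\rho_s}{n^2(d-1)}\sum_iA_i\big(d\operatorname{Diag}(A_i)-A_i\big).$$
This proves (9). For diagonal $A_i$, all the operators act on each coordinate separately. This proves part 1.

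For part 2, let $x\ne0$ lie in the kernel of (10). Define
$$u=(I+\mathcal RB^\top)^{-1}(Sw+\bar k)x,\qquad\tilde\Phi=-(\zeta-P_0)^{-1}(I-\Pi)B^\top u,$$
$$\Phi=(w+r)x+\tilde\Phi,\qquad\Psi=x+(\zeta-bP_0)^{-1}P_0\tilde\Phi .$$
We have $\Pi\tilde\Phi=0$ and $\Pi B^\top u=-w(w+r)x$. Also $S(w+r)+q=Sw+\bar k$. Substitution gives
$$(\zeta-P)\Phi=-B^\top u,\qquad(\zeta-bP)\Psi=P\Phi,\qquad SP\Phi+qP\Psi=(Sw+\bar k)x-\mathcal RB^\top u=u .$$

Put $N_t=\Phi(Z_t)^\top y^t+\Psi(Z_t)^\top\hat v^t$. By (8) and these identities, with all functions evaluated at $Z_t$,
$$\mathbb E_{t+1}N_{t+1}=(P\Phi-B^\top u)^\top y^t+(P\Phi+bP\Psi)^\top\hat v^t=\zeta N_t .$$
Hence $\mathbb EN_t=\zeta^t(w+r)x^\top y^0$. Choose a real $y^0$ with $x^\top y^0\neq0$. By (8), $|N_t|$ is at most a fixed multiple of $\|y^t\|+\|y^{t+1}\|$, and the claim follows. ∎

## Appendix D. Proofs for MQSGD

### D.1 Proof of Theorem 2

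Apply Lemma 1 with $a=\gamma$, $k=0$ and $X_i=\operatorname{diag}\xi^i$. Here $v^t=0$, and
$$g^t=\nabla f(x^t)+M^t+u^t-u^{t+1}+R^t,\qquad\|R^t\|\le C\gamma^jG_t\tag{11}$$
holds with $j=1$.

Suppose now that $\Gamma=0$ and that the $f_i$ are quadratic with Hessians $A_i$. Put
$$U_t^i=\sum_{s\ge1}\mathbb E[\xi^i_{t+s}\mid Z_t].\tag{12}$$
This vector has mean zero and depends only on the state of worker $i$. Moreover, $\mathbb E[U_t^i(\xi_t^l)^\top]$ equals $\Gamma$ if $i=l$, and zero otherwise. The construction in Lemma 1 gives
$$R^t=\frac\gamma n\sum_lX_l'(Z_t)\nabla f_l(x^t),\qquad X_l'=-\frac1n\sum_i\operatorname{diag}(U_t^i)A_i(I+\operatorname{diag}\xi_t^l).$$
Since $\Pi X_l'=-\frac1n\Gamma\odot A_l=0$, we may apply Lemma 1 again to $R^t/\gamma$. Absorbing the new martingale and telescoping terms into $M^t$ and $u^t$ gives (11) with $j=2$.

In either case, $\tilde x^t=x^t-\gamma u^t$ satisfies
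$$\tilde x^{t+1}=\tilde x^t-\gamma(\nabla f(x^t)+M^t+R^t).$$
Strong convexity and $\|x^t-\tilde x^t\|\le C\gamma G_t$ give
$$2\langle\nabla f(x^t),\tilde x^t\rangle\ge2f(x^t)+\frac\mu2\|\tilde x^t\|^2-C\gamma G_t^2 .$$
Young's inequality gives $2|\langle R^t,\tilde x^t\rangle|\le\frac\mu4\|\tilde x^t\|^2+C\gamma^{2j}G_t^2/\mu$. Using (5), we obtain
$$\mathbb E_t\|\tilde x^{t+1}\|^2\le\Big(1-\frac{\gamma\mu}4\Big)\|\tilde x^t\|^2-2\gamma f(x^t)+C\gamma\Big(\gamma+\frac{\gamma^{2j}}\mu\Big)\big(f(x^t)+\sigma^2\big).$$
For $\gamma\le c\mu^{1/(2j)}$, the total coefficient of $f(x^t)$ is nonpositive. We unroll the recursion and return to $x^t$ using $\|x^t-\tilde x^t\|^2\le C\gamma^2(\|x^t\|^2+\sigma^2)$. ∎

### D.2 Proof of Theorem 3

**The problem.** Since $\Gamma\neq0$ and its columns sum to zero, some column is not constant. After relabeling, $\Gamma_{21}\ne\Gamma_{11}$. We restrict $\Gamma$ and all vectors to the first two coordinates.

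Let $\phi=(\phi_1,\phi_2)$ be a unit vector with positive entries, and let $\psi=(\phi_2,-\phi_1)$. The number
$$D=(\phi\odot\psi)^\top\Gamma(\psi\odot\psi)=\phi_1\phi_2\big[(\Gamma_{11}-\Gamma_{21})\phi_2^2+(\Gamma_{12}-\Gamma_{22})\phi_1^2\big]$$
is nonzero for small $\phi_1$. Fix such a $\phi$.

Let $\ell>0$ be a small constant, on which the $O(\cdot)$ terms below do not depend. Put
$$h=\gamma\ell\le2\ell,\qquad\varepsilon=\frac{hD}{4n^2},\qquad A_i=\Big(1+\frac{\varsigma_i}2\Big)\psi\psi^\top+\varsigma_i\varepsilon(\psi\phi^\top+\phi\psi^\top)+2\varepsilon^2\phi\phi^\top .$$
Each $A_i$ has positive trace and determinant $\varepsilon^2(2+\varsigma_i-\varsigma_i^2)\ge0$, so it is positive semidefinite. The mean is $A=\psi\psi^\top+2\varepsilon^2\phi\phi^\top$.

Let $f_i$ be the quadratic form with Hessian $\ell A_i$ on the first two coordinates and $\ell I$ on the others. The two groups of coordinates evolve separately. The $f_i$ are convex, $1$-smooth and minimized at zero. The strong convexity constant of $f$ is
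$$2\ell\varepsilon^2=\frac{\ell^3\gamma^2D^2}{8n^4},$$
which is at least $\mu$ when $\gamma\ge C\sqrt\mu$.

**An invariant cone.** The off-diagonal entry of $A_i$ is $-(1+\varsigma_i/2)\phi_1\phi_2+O(|\varepsilon|)$, which is negative. For small $\ell$, every possible iteration matrix therefore has nonnegative entries and a positive diagonal. If $x^0$ lies in the open positive quadrant, so do all $x^t$.

We can thus write $x^t=s_t(\phi+w_t\psi)$ with $s_t>0$ and $|w_t|\le C$. Put $\Delta_t=|w_t|+|\varepsilon|$ and
$$\hat g_t=\frac{g^t}{\ell s_t}=2\varepsilon^2\phi+w_t\psi+\frac1n\sum_i\xi_t^i\odot A_i(\phi+w_t\psi).$$
Since $A_i\phi=\varsigma_i\varepsilon\psi+2\varepsilon^2\phi$, we have $\hat g_t=O(\Delta_t)$. Iteration (2) becomes
$$\frac{s_{t+1}}{s_t}=1-h\langle\phi,\hat g_t\rangle,\qquad w_{t+1}-w_t=-\frac{h\langle\psi-w_t\phi,\hat g_t\rangle}{1-h\langle\phi,\hat g_t\rangle}=O(h\Delta_t).\tag{13}$$

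**An averaging identity.** Write $X_t\simeq Y_t$ if $\frac1T\sum_{t<T}(X_t-Y_t)\to0$ almost surely. With $U_t^i$ from (12), the vectors $\xi_t^i+U_t^i-U_{t-1}^i$ are bounded martingale differences. For any polynomial map $H:\mathbb R\to\mathbb R^2$, the martingale strong law and summation by parts give
$$\langle\xi_t^i,H(w_t)\rangle\simeq\langle U^i_{t-1}-U_t^i,H(w_t)\rangle\simeq\langle U_t^i,H(w_{t+1})-H(w_t)\rangle.\tag{14}$$

**The direction stays close to $\phi$.** Let $H_i(w)=w(\psi-w\phi)\odot A_i(\phi+w\psi)$. By (13),
$$w_{t+1}^2-w_t^2=-2h(1-2\varepsilon^2)w_t^2-\frac{2h}n\sum_i\langle\xi_t^i,H_i(w_t)\rangle+O(h^2\Delta_t^2).$$
On bounded sets, $H_i'(w)=O(|w|+|\varepsilon|)$. So (14) gives $\langle\xi_t^i,H_i(w_t)\rangle\simeq O(h\Delta_t^2)$. The left-hand side of the display telescopes, and we obtain $w_t^2\simeq O(h\Delta_t^2)$.

Thus $W=\limsup_T\frac1T\sum_{t<T}w_t^2$ satisfies $W\le Ch(W+\varepsilon^2)$ almost surely. For small $h$, this gives $W\le Ch\varepsilon^2$. By the Cauchy–Schwarz inequality,
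$$\limsup_T\frac1T\sum_{t<T}|w_t|\le C\sqrt h\,|\varepsilon|.\tag{15}$$

**The length grows.** By (13), and by (14) with $H(w)=\phi\odot A_i(\phi+w\psi)$,
$$\log\frac{s_{t+1}}{s_t}\simeq-2h\varepsilon^2-\frac hn\sum_i\langle U_t^i,\phi\odot A_i\psi\rangle(w_{t+1}-w_t)+O(h^2\Delta_t^2).$$
We have $A_i\psi=(1+\varsigma_i/2)\psi+O(|\varepsilon|)$. Also, by (13),
$$w_{t+1}-w_t=-\frac{h\varepsilon}n\sum_l\varsigma_l\langle\xi_t^l,\psi\odot\psi\rangle+O\big(h(|w_t|+\varepsilon^2)\big).$$
By the ergodic theorem, $\langle U_t^i,\phi\odot\psi\rangle\langle\xi_t^l,\psi\odot\psi\rangle\simeq D\,\mathbb 1\{i=l\}$. Since $\sum_i\varsigma_i(1+\varsigma_i/2)=1$, it follows that
$$\log\frac{s_{t+1}}{s_t}\simeq-2h\varepsilon^2+\frac{h^2\varepsilon D}{n^2}+O\big(h^2(|w_t|+\varepsilon^2)\big).$$
Substituting the value of $\varepsilon$ and using (15), we get, almost surely,
$$\liminf_T\frac1T\log s_T\ge\frac{D^2h^3}{8n^4}-Ch^{7/2}.$$
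For small $\ell$, this is at least $D^2h^3/(16n^4)$. Since $\|x^T\|\ge s_T$, the theorem follows. ∎

## Appendix E. Proofs for AMQSGD

### E.1 Proof of Theorem 4

The constants in this proof do not depend on $\vartheta\le\frac12$. Since $\mu\le\chi\le\mu^{1/3}$, the parameters satisfy
$$r^2=k\mu,\qquad r\le a,\qquad a^2\le k=\vartheta a,\qquad a^2\le\vartheta r .$$
Under Assumption 2 we also have $k=\vartheta r$.

Put $\bar k=k+ar\in[k,2k]$ and $z^t=bv^t+ry^t$. By (3),
$$z^{t+1}=z^t-\bar kg^t,\qquad y^{t+1}-v^{t+1}=y^t-ag^t.$$
Define
$$E_t=f(y^t-v^t)+\frac{\|v^t\|^2}{4bk}+\frac{\|z^t\|^2}{4b\bar k},\qquad F_t=f(y^t)+\frac{\|v^t\|^2}k .$$
By (6) and $r^2=k\mu$, we have $cF_t\le E_t\le CF_t$.

Smoothness and convexity of $f$ give
$$f(y^{t+1}-v^{t+1})\le f(y^t-v^t)+\langle\nabla f(y^t),v^t-ag^t\rangle+\frac{a^2}2\|g^t\|^2 .$$
We expand the two squares in $E_{t+1}$ and use $\langle\nabla f(y),y\rangle\ge f(y)$. This yields
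$$E_{t+1}-E_t\le-\langle g^t-\nabla f(y^t),w^t\rangle-a\|\nabla f(y^t)\|^2-\frac r2F_t+CkG_t^2,$$
where
$$w^t=v^t+\frac r{2b}y^t+a\nabla f(y^t).$$
By (3), (6) and the relations between the parameters,
$$\|w^t\|\le C\sqrt{kF_t},\qquad\|w^{t+1}-w^t\|\le C(a\|v^t\|+kG_t).$$

Apply Lemma 1 to $g^t-\nabla f(y^t)$, and put $V_t=E_t-\langle u^t,w^t\rangle$. The martingale term has mean zero. The remaining new terms in $V_{t+1}-V_t$ are bounded by
$$\|u^{t+1}\|\|w^{t+1}-w^t\|+\|R^t\|\|w^t\|\le C\big(kG_t^2+aG_t\sqrt{kF_t}+akF_t\big)\le C(kG_t^2+a^2F_t).$$
Therefore
$$\mathbb E_tV_{t+1}\le V_t-a\|\nabla f(y^t)\|^2-\frac r2F_t+C(kG_t^2+a^2F_t).\tag{16}$$

For small $\vartheta$, we have $Ca^2\le r/8$. By (5), the term $CkG_t^2$ is at most

- $a\|\nabla f(y^t)\|^2+Ck\sigma^2$ under Assumption 3, since $k=\vartheta a$;
- $\frac r8F_t+Ck\sigma^2$ under Assumption 2, since $k=\vartheta r$.

In both cases, $\mathbb E_tV_{t+1}\le V_t-\frac r4F_t+Ck\sigma^2$.

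Finally, $|\langle u^t,w^t\rangle|\le C\sqrt kF_t+C\sigma\sqrt{kF_t}$. For small $\vartheta$, this gives
$$cF_t-Ck\sigma^2\le V_t\le CF_t+Ck\sigma^2 .$$
Hence $\mathbb EV_{t+1}\le(1-cr)\mathbb EV_t+Ck\sigma^2$, and unrolling proves the bound. The same argument applies with $\xi\equiv0$, so the tuning is admissible. ∎

For Rand$m$ we have $u^t=R^t=0$, so the term $a^2F_t$ is absent from (16). Under Assumption 3 the proof then permits $\chi=1$, and recovers the known complexity $O(\sqrt\kappa)$.

### E.2 Proof of Theorem 5

We may assume $\delta\le1$. We choose a small constant $\ell$ below, and the $O(\cdot)$ terms do not depend on it. Put
$$C_1=(34/\ell^4)^{1/3},\qquad r_*=C_1\mu^{2/3}.$$
Once $\ell$ is fixed, we take $\mu$ sufficiently small.

**Consequences of admissibility.** We use the form (8). If $q=0$, then $\hat v^t\equiv0$, and we reset $r=1$, $b=0$ without changing $y^t$.

On $\frac\lambda2\|x\|^2$, the uncompressed iteration has eigenvalues $1+w$, where $w$ is a root of
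$$p_\lambda(w)=w^2+(r+S\lambda)w+\bar k\lambda .$$
Its rate is the larger modulus of these eigenvalues. This is clear if $q=0$. If $q\ne0$, the scalar initial state $(1,0)$ and its image span the state space, and $\hat v^t$ is a linear combination of $y^t$ and $y^{t+1}$.

Admissibility thus gives $|1+w|<1$ for both roots when $\lambda\in\{\mu,1\}$. Considering sums and products, we obtain for these $\lambda$
$$0<\bar k\lambda<4,\qquad0<r+S\lambda<4,\qquad|b-(S-\bar k)\lambda|<1 .$$
For $\mu\le\frac12$, it follows that
$$0<\bar k<4,\qquad|S|\le8,\qquad S>\bar k-r,\qquad|b|\le1+12\mu .\tag{17}$$
In particular, $q=\bar k-rS$ is bounded, and the parameters satisfy the hypotheses of Lemma 2.

Let $w_1,w_2$ be the roots of $p_\mu$, with $|w_1|\le|w_2|$.

**Case 1: $|w_1|\le r_*$. The method is slow.**

Take $A_i=\mu I$. By Lemma 2, $\mathcal A(w)$ is diagonal with entries $\mu+O(\mu^2)$. So the first diagonal entry of (10) is $p_\mu(w)+O(\mu^2)$.

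Consider the circle $|w|=8r_*$ if $|w_2|\le4r_*$, and the circle $|w|=2r_*$ otherwise. On this circle $|p_\mu|\ge r_*^2$, which dominates $O(\mu^2)$. By Rouché's theorem, the entry vanishes at some $w$ with $|w|\le8r_*<w_0$.

If $w=-r$, then $Sw+\bar k=q$ would have to vanish. Our convention would then give $r=1$, contradicting $|w|<w_0$. Hence Lemma 2 applies, and
$$\limsup_t(\mathbb E\|y^t\|)^{1/t}\ge1-8r_* .$$

**Case 2: $|w_1|>r_*$. The method diverges.**

This case includes every tuning whose uncompressed rate at curvature $\mu$ is less than $1-r_*$.

*Step 1: the parameters.* From $\bar k\mu=|w_1w_2|>r_*^2$ we get $\mu^{1/3}<\bar k/C_1^2$. Also,
$$|r+S\mu|=|w_1+w_2|\le2\bar k\mu/r_*.$$
Together with (17) and the choice of $C_1$, these give
$$|r|\le\frac{2\bar k^2}{C_1^3}+\frac{8\bar k^3}{C_1^6}\le\ell^4\bar k^2,\qquad\mu\le\ell^4\bar k .\tag{18}$$
For small $\ell$, it follows that $\bar k\le2S$, $|q|\le3S$ and $|r|=O(\ell^4S)$.

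We have $h_s=S+\bar k(s-1)+O\big(|r|Ss^2(1+|r|)^s\big)$. Consequently,
$$\hat\rho(0)=(S-\bar k)\Gamma_0+\bar k\Gamma_1+O(\ell^4S).$$
The numbers $\Gamma_0$ and $\Gamma_1$ have the same sign, and $S-\bar k\ge-|r|$ by (17). Hence, for small $\ell$,
$$cS\le|\hat\rho(0)|\le CS,\qquad\hat\rho(w)=\hat\rho(0)+O(S|w|).\tag{19}$$

*Step 2: the problem.* Put
$$\lambda=\ell^4\bar k\in[\mu,\ell],\qquad \omega=\sqrt{\bar k\lambda}=\ell^2\bar k.$$
Let $e_j$ be the coordinate vectors, and define
$$\phi_1=\frac{e_1+e_2}{\sqrt2},\qquad\phi_2=\frac{e_3+e_4}{\sqrt2},\qquad\psi_1=\frac{e_1-e_2}{\sqrt2},\qquad\psi_2=\frac{e_3-e_4}{\sqrt2}.$$
Let $\mathcal V=\operatorname{span}(\phi_1,\phi_2)$. Let $A$ equal $\lambda I$ on $\mathcal V$ and $\ell I$ on $\mathcal V^\perp$. Put
$$T=\phi_1\phi_2^\top+\phi_2\phi_1^\top+\psi_1\psi_1^\top-\psi_2\psi_2^\top,\qquad A_i=A(I+\delta\varsigma_iT).$$
The symmetric matrix $T$ has norm one and preserves $\mathcal V$, so it commutes with $A$. Thus the $A_i$ are symmetric and positive semidefinite, with mean $A$ and norm at most $2\ell$. Moreover, $\|(A_i-A)x\|\le\delta\|Ax\|$. Assumptions 1–3 therefore hold with $\sigma=0$.

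*Step 3: the effective Hessian.* Let $|w|\le2\omega$ and $\mathcal N(w)=A^{-1}\mathcal A(w)$. By (9),
$$\mathcal N(w)=I-\frac{\hat\rho(w)}{n^2(d-1)}\sum_i(I+\delta\varsigma_iT)\big(d\operatorname{Diag}(A_i)-A_i\big)+O(\ell^2S^2)=I+O(\ell S).$$

We compute its $\mathcal V$-block in the basis $\phi_1,\phi_2$. Put
$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=XY=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
The $\mathcal V$-blocks of $T$, $A_i$ and $\operatorname{Diag}(A_i)$ are, respectively,
$$X,\qquad O(\lambda),\qquad \tfrac\ell2(I+\delta\varsigma_iY)+O(\lambda).$$
With $\delta_1=2\delta^2/n\in(0,1]$, we have
$$\sum_i(I+\delta\varsigma_iX)(I+\delta\varsigma_iY)=n(I+\delta_1J).$$
By (19) and $S\le8$, the $\mathcal V$-block of $\mathcal N(w)$ is therefore
$$I-\varepsilon(I+\delta_1J)+O(\ell^2S),\qquad\varepsilon:=\frac{\hat\rho(0)\,d\,\ell}{2n(d-1)}.\tag{20}$$
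The number $\varepsilon$ is real, and $c\ell S\le|\varepsilon|\le C\ell S$.

*Step 4: an unstable root.* Substitute $w=\mathrm i\omega(1+\varepsilon z)$ with $|z|\le2$. By (18), both $r/w$ and $Sw/\bar k$ are $O(\ell^2S)$. Hence
$$\Lambda(w):=\frac{w(w+r)}{Sw+\bar k}=\lambda\,\frac{w^2}{\omega^2}\cdot\frac{1+r/w}{1+Sw/\bar k}=\lambda\big(-1-2\varepsilon z+O(\ell^2S)\big).$$

The matrix (10) is singular exactly when $\Lambda(w)A^{-1}+\mathcal N(w)$ is singular. The $\mathcal V^\perp$-block of the latter is $I+O(\ell)$, and its off-diagonal blocks are $O(\ell S)$. By (20), its Schur complement on $\mathcal V$ equals
$$-\varepsilon\big[(2z+1)I+\delta_1J+O(\ell)\big].$$
The determinant of the bracket is analytic in $z$ and equals $(2z+1)^2+\delta_1^2+O(\ell)$.

On each circle of radius $\delta_1/4$ around $(-1\pm\mathrm i\delta_1)/2$, we have $|(2z+1)^2+\delta_1^2|\ge3\delta_1^2/4$. For small $\ell$, Rouché's theorem gives a zero of the determinant inside each circle. Choose the zero with $\varepsilon\operatorname{Im}z<0$. Then
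$$\operatorname{Re}w=-\omega\varepsilon\operatorname{Im}z\ge\omega|\varepsilon|\delta_1/4>0 .$$
This $w$ is not real, so $w\ne-r$. Lemma 2 gives
$$\limsup_t(\mathbb E\|y^t\|)^{1/t}\ge|1+w|>1 .$$
The two cases together prove the theorem. ∎
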